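\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Sm}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\st}{\preceq_{\mathrm{st}}}
\newcommand{\Ieff}{\mathcal I_{\mathrm{eff}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
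\DeclareMathOperator{\Id}{Id}

\title{Least-favourable likelihood-ratio laws\\ under anisotropic semidefinite rank constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the likelihood-ratio test that a positive-semidefinite $q\times q$ matrix has rank at most $r$. Concordet (2026) proved that the limit law at rank $r$ is least favourable if the reduced covariance is isotropic or if $q-r=1$. The remaining cases were left open.

For $1\le r\le q-2$, we show that the exact least-favourable law over all information operators, null strata and local rank transitions is
\[
\tfrac14\chi^2_{\nu-1}+\tfrac12\chi^2_{\nu}+\tfrac14\chi^2_{\nu+1},
\qquad \nu=\tbinom{q+1}2-\tbinom{r+2}2 .
\]
Its quantiles are uniformly valid critical values, with no condition on the nonzero eigenvalues. For every such pair $(q,r)$, top-stratum calibration can fail at a fixed parameter, and the envelope of all fixed-stratum critical values can fail along a transition. With $q-r=2$, the worst-case size of top-stratum calibration tends to one as $r$ grows.

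We also extend top-stratum dominance from isotropic to all orthogonally invariant covariances. This covers a covariance component with unknown residual variance.
\end{abstract}

\section{Introduction}

The large-sample law of a likelihood ratio at a singular point is that of a difference of squared distances from a Gaussian vector to two tangent cones \citep{Chernoff,SelfLiang,Drton}. This law varies over a composite null, and a critical value has to cover the worst case. For a point null and a pointed convex alternative cone with nonempty interior, the worst case over all information matrices is an equal mixture of two consecutive chi-square laws \citep{Perlman,KoddePalm}. We determine the worst case for the nonconvex hypothesis
\begin{equation}\label{eq:H}
H_0:\ \Sigma\succeq0,\ \rank(\Sigma)\le r,
\qquad H_1:\ \Sigma\succeq0,
\end{equation}
where $\Sigma$ is symmetric of order $q$ and the corank $p=q-r$ is positive.

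The closest work is \citet{Concordet}, who reduces the limits at all null ranks, and along local rank transitions, to one Gaussian experiment. Theorem~3.10 of that paper shows that the law on the top stratum, where the rank is $r$, dominates all these limits under isotropy. Proposition~3.12 there removes isotropy when $p=1$. For anisotropic problems with $p\ge2$, the paper leaves open whether the top-stratum law, or even the envelope of all fixed-stratum laws, controls the transitions; see its Section~3.8.

Related questions have been studied for rectangular matrices. \citet{ChenFang} show that top-rank calibration of rank tests may be invalid. The subvector Anderson--Rubin test keeps its level under homoskedasticity and Kronecker covariance \citep{GKMC,GKM}, and \citet{Lee} reports over-rejection without that structure. In \eqref{eq:H} the alternative is constrained as well, and both distances change with the covariance.

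Our proofs build on three existing ideas. One is the rank bound for extreme points of spectrahedra \citep{Barvinok95,Pataki}. Another is the use of the topology of projective spaces in the borderline case of that bound \citep{Barvinok01}; see also \citet{FriedlandLoewy}. The last comes from \citet{Klartag}, who bounds Gaussian tubes around complex-analytic sets by reducing to low-rank Gaussians centred on the set, through the stochastic localisation of \citet{Eldan}. We make a reduction of this kind for a real nonsmooth set, using a maximum principle.

Our first contribution is the exact least-favourable law for every $(q,r)$ under arbitrary anisotropy (Theorem~\ref{thm:main}). We bound the statistic by the squared distance to its own zero set. We then show that suitable affine slices of this set have no piece that can be isolated inside an ellipsoid, and convert this property into a sharp Gaussian inequality. The resulting test is valid uniformly over compact subsets of the null, at whatever rates the eigenvalues vanish (Corollary~\ref{cor:uniform}).

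Our second contribution is a negative answer to both dominance questions whenever $p\ge2$ and $r\ge1$ (Corollary~\ref{cor:top} and Proposition~\ref{prop:envelope}). Already for $p=2$, a nominal $5\%$ test calibrated on the top stratum can have size above $7.5\%$ when $r=1$ and above $85\%$ when $r=10$.

Our third contribution is that the conclusion of the isotropic theorem holds for every orthogonally invariant covariance and its congruence transforms (Theorem~\ref{thm:invariant}). For part of this family the statistic is not monotone in the eigenvalues, so we replace interlacing by a coupling that also orders the eigenvalue gaps.

Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:main} proves the general theorem and its consequences, and Section~\ref{sec:inv} treats invariant covariances. Section~\ref{sec:app} gives examples and Section~\ref{sec:disc} concludes. Two auxiliary lemmas are proved in the supplement after the references.

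\section{Framework and notation}\label{sec:frame}

\subsection{Matrix spaces and the zero set of the statistic}

Let $\Sm^k$ be the space of real symmetric $k\times k$ matrices and $\Sm^k_+$ the positive-semidefinite cone. For $0\le m<k$, put $\cK^k_m=\{B\in\Sm^k_+:\rank B\le m\}$. For a subspace $V\subseteq\R^k$, the sets $\Sm(V)$ and $\Sm_+(V)$ consist of the symmetric and the positive-semidefinite matrices with range in $V$. Eigenvalues are listed in decreasing order, $x_\pm=\max(\pm x,0)$, and $\st$ is the usual stochastic order. The letters $\zeta,\zeta'$ denote standard normal variables. Summands in distributional identities and bounds are independent.

Let $\cS$ be a positive-definite operator on $\Sm^k$, self-adjoint for the Frobenius product. We equip $\Sm^k$ with
\[
\langle x,y\rangle=\tr\{x\,\cS^{-1}(y)\},\qquad |x|^2=\langle x,x\rangle ,
\]
and $\dist$ refers to this norm. The Frobenius norm is written $\|\cdot\|_F$. A variable with law $\cN(0,\cS)$ is standard Gaussian for $\langle\cdot,\cdot\rangle$. Define
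\[
\Delta_m(\cS;x)=\dist^2(x,\cK^k_m)-\dist^2(x,\Sm^k_+).
\]
The polar cone of $\Sm^k_+$ is $-\cS(\Sm^k_+)$. By \citet{Moreau}, each $x$ has a unique decomposition
\begin{equation}\label{eq:moreau}
x=B(x)-\cS\Gamma(x),\qquad B(x)\succeq0,\quad\Gamma(x)\succeq0,\quad \Gamma(x)B(x)=0 .
\end{equation}
Both terms are continuous in $x$, and $B(x)$ is the projection of $x$ onto $\Sm^k_+$. Hence $\Delta_m(\cS;\cdot)$ vanishes exactly on the closed set
\[
\cZ=\{x:\rank B(x)\le m\}.
\]

\begin{lemma}\label{lem:zero}
For every $x$, $\Delta_m(\cS;x)\le\dist^2(x,\cZ)$.
\end{lemma}

\begin{proof}
Let $a\in\cZ$, $b=B(a)$ and $v=a-b$. For $y\succeq0$ we have $\langle y,v\rangle\le0=\langle b,v\rangle$, so
\[
|x-y|^2\ge2\langle x-y,v\rangle-|v|^2\ge2\langle x-b,v\rangle-|v|^2 .
\]
As $b\in\cK^k_m$, it follows that $\Delta_m(\cS;x)\le|x-b|^2-2\langle x-b,v\rangle+|v|^2=|x-a|^2$.
\end{proof}

\subsection{The reduced Gaussian experiment}

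Let the parameter be $\theta=(\psi,\Sigma)$, with a nuisance component $\psi$ in an open set. Write $\ell_n$ for the log-likelihood, $\Ieff$ for the efficient information for $\Sigma$, and $\Lambda_n$ for twice the log-likelihood ratio for \eqref{eq:H}. Suppose that $\Sigma_0$ has rank $s\le r$, and let the columns of $N$ be an orthonormal basis of its kernel. Assume uniform local asymptotic normality, local convergence of the parameter sets, and $\sqrt n$-consistent constrained maximisers. Then, by \citet[Theorem~3.3 and Corollary~3.5]{Concordet},
\begin{equation}\label{eq:limit}
\Lambda_n\Rightarrow\Delta_m(\cS;X),\qquad X\sim\cN(\mu,\cS),
\end{equation}
where $k=q-s$, $m=r-s$ and $\cS(H)=N^\top\Ieff^{-1}(NHN^\top)N$. At the fixed parameter, $\mu=0$. Along differentiable null paths at the scale $n^{-1/2}$, the drift $\mu$ ranges over $\cK^k_m$. In all cases $k-m=p$.

Every pair $(\cS,\mu)$ occurs. In the \emph{location model} with $n$ independent $\cN(\Sigma,\cS)$ observations in $\Sm^q$, the statistic $\Lambda_n$ has exactly the law in \eqref{eq:limit} with $(k,m,\mu)=(q,r,\sqrt n\,\Sigma)$.

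\subsection{The reference mixtures}

Put
\begin{equation}\label{eq:nu}
\nu=\binom{k+1}2-\binom{m+2}2=\binom{p+1}2-1+m(p-1),
\end{equation}
and define
\begin{equation}\label{eq:W}
W_{k,m}=
\begin{cases}
\chi^2_{\nu-1}+\zeta_+^2+(\zeta'_+)^2,&1\le m\le k-2,\\
\chi^2_{\nu}+\zeta_+^2,&m=0\text{ or }m=k-1.
\end{cases}
\end{equation}
The two laws are the mixtures $\frac14\chi^2_{\nu-1}+\frac12\chi^2_\nu+\frac14\chi^2_{\nu+1}$ and $\frac12\chi^2_\nu+\frac12\chi^2_{\nu+1}$. Let $c_\alpha(k,m)$ be the upper-$\alpha$ point of $W_{k,m}$. For $p\ge2$, passing from $W_{p+m,m}$ to $W_{p+m+1,m+1}$ adds an independent, nonnegative, unbounded summand. Therefore
\begin{equation}\label{eq:strict}
\Pr(W_{p+m,m}>c)\ \text{ is strictly increasing in }m\ge0\qquad(p\ge2,\ c>0).
\end{equation}

\section{The least-favourable law under arbitrary anisotropy}\label{sec:main}

\subsection{Low-rank points of spectrahedra}

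We begin with two general lemmas. Manifolds have no boundary, $S^d$ is the $d$-sphere, and $\R P^d$ is real projective space. The first lemma is classical topology, and its proof is recalled in Section~\ref{sec:S1}.

\begin{lemma}\label{lem:top}
Let $d\ge3$ and let $A\ne S^d$ be a compact subset of $S^d$ with nonempty interior. Suppose that $\partial A$ has a continuous injection into a connected manifold $\mathcal M$ of dimension at most $d-1$. Then $\mathcal M$ is compact, has dimension $d-1$, and is not homeomorphic to $\R P^{d-1}$.
\end{lemma}

By one-point compactification, the lemma also applies to compact subsets of $\R^d$ with nonempty interior.

\begin{lemma}\label{lem:cover}
In a Euclidean affine space, let $Z$ be closed, let $U$ be bounded, open and convex, and let $G\subseteq Z\cap U$ be compact and nonempty. Let $(Z_\lambda)$ be closed convex sets with union $Z$, indexed by a compact metric space. Suppose that $\{(\lambda,x):x\in Z_\lambda\}$ is closed, that any two of the sets meet in a (possibly empty) face of both, and that:
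\begin{enumerate}
\item[(a)] every extreme point of a $Z_\lambda$ that lies in $U$ belongs to $G$;
\item[(b)] if $Z_\lambda$ meets $G$ and $Z_\lambda\not\subseteq U$, then $Z_\lambda\cap\overline U$ is a segment $[g,h]$ with $g\in G$ and $h\in\partial U$.
\end{enumerate}
Then $A=\bigcup\{Z_\lambda\cap\overline U:Z_\lambda\cap G\neq\emptyset\}$ is compact, has nonempty interior in $Z$, and its boundary in $Z$ lies in $\partial U$.
\end{lemma}

\begin{proof}
Compactness follows from the closed graph. Since $G\subseteq A\cap U$, it suffices to prove that each $x\in A\cap U$ is interior to $A$. Note that $[g,h)\subseteq U$ in (b), by convexity.

First, every $Z_\lambda$ containing $x$ meets $G$. Indeed, $x$ lies in some $Z_{\lambda'}$ that meets $G$, and $F=Z_\lambda\cap Z_{\lambda'}$ is a face of $Z_{\lambda'}$. If $Z_{\lambda'}\subseteq U$, then $F$ is compact and has an extreme point, which is in $G$ by (a). Otherwise $x\in[g,h)$ by (b), and the face $F$ contains $g$.

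Now suppose that $x_n\to x$ with $x_n\in(Z\cap U)\setminus A$. Choose $Z_{\lambda_n}\ni x_n$ and pass to a subsequence with $\lambda_n\to\lambda$. The set $Z_{\lambda_n}$ misses $G$. By (a), all extreme points of the compact convex set $Z_{\lambda_n}\cap\overline U$ lie on $\partial U$. The theorems of Minkowski and Carath\'eodory and the closed graph then show that $x$ is in the convex hull of $Z_\lambda\cap\partial U$. But $Z_\lambda$ contains $x$, so it meets $G$, and (b) gives $Z_\lambda\cap\partial U=\{h\}$. Thus $x=h\notin U$, a contradiction.
\end{proof}

Put $M=\binom{m+2}2-1$. A \emph{section} is a nonempty set $K=\Sm_+(V)\cap\cB$, where $\cB$ is an affine subspace of $\Sm^k$ of codimension at most $M$. We use the standard facial structure of such sets \citep{Pataki}. The relative interior of $K$ consists of its elements of maximal rank. They share one range $V_K$, whose dimension $j$ we call the rank of $K$. The affine hull of $K$ is $\Sm(V_K)\cap\cB$, so
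\begin{equation}\label{eq:pataki}
\dim K\ge\binom{j+1}2-M .
\end{equation}
Each nonempty face $F$ of $K$ is a section, and $F=K\cap\Sm(V_F)$. By \eqref{eq:pataki}, extreme points have rank at most $m$, and one-dimensional sections have rank at most $m+1$.

\begin{lemma}\label{lem:section}
Let $m\ge1$, let $K$ be a section, and let $U$ be a bounded open convex subset of an affine space containing $K$. Suppose that $K\not\subseteq U$ and that $K\cap\cK^k_m$ meets $U$ but not $\partial U$. Then $\dim K=1$, and $K\cap\overline U=[g,h]$ with $g\in\cK^k_m\cap U$, $h\in\partial U$ and $\rank h=m+1$.
\end{lemma}

\begin{proof}
We use induction on $\dim K$. The convex set $K$ meets $\partial U$, so its rank $j$ is at least $m+1$ and $\dim K\ge1$. If $\dim K=1$, then $j=m+1$ and the points of $K\cap\cK^k_m$ are endpoints of $K$. The conclusion follows.

Suppose that $\dim K=d+1\ge2$. We derive a contradiction. The set $G=K\cap\cK^k_m\cap U$ is compact. After a slight contraction of $U$ towards a point of $G$, we may therefore assume that $K\not\subseteq\overline U$. Since $K$ contains no line, its relative boundary $Z$ is homeomorphic to $S^d$ or $\R^d$ and has convex hull $K$. Thus $Z$ is connected, $G\subseteq Z$ and $Z\not\subseteq\overline U$, so $Z$ meets $\partial U$. Points of $Z$ have rank at most $j-1$. Hence $j\ge m+2$, and \eqref{eq:pataki} gives
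\begin{equation}\label{eq:dim}
d\ge\binom{j+1}2-\binom{m+2}2=(m+1)(j-m-1)+\binom{j-m}2\ge3 .
\end{equation}

Cover $Z$ by the exposed faces of $K$, indexed by the unit vectors parallel to the affine hull of $K$. Condition (a) of Lemma~\ref{lem:cover} holds by \eqref{eq:pataki}, and (b) holds by induction. The resulting set $A$ is not all of $Z$, because $Z\not\subseteq\overline U$. Each boundary point $h$ of $A$ lies on $\partial U$ and in a face that meets $G$. By induction, $\rank h=m+1$, this face is $K\cap\Sm(\range h)$, and $h$ is its only point on $\partial U$.

So $h\mapsto\range h$ is a continuous injection of $\partial A$ into the Grassmannian of $(m+1)$-planes in $V_K$, which has dimension $(m+1)(j-m-1)$. By \eqref{eq:dim}, either this dimension is less than $d-1$, or $j=m+2$ and the Grassmannian is $\R P^{d-1}$. Both cases contradict Lemma~\ref{lem:top}.
\end{proof}

\subsection{Affine slices of the zero set}

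\begin{proposition}[Slices outside the cone]\label{prop:slice}
Let $1\le m\le k-2$, and let $\cA\subseteq\Sm^k$ be an affine subspace of dimension $\nu$ that is disjoint from $\Sm^k_+$. If a bounded open convex subset $U$ of $\cA$ meets $\cZ$, then its boundary in $\cA$ also meets $\cZ$.
\end{proposition}

\begin{proof}
On $\cA$ we have $\Gamma(x)\ne0$. Hence $\gamma(x)=\Gamma(x)/\tr\Gamma(x)$ maps $\cA$ continuously into the compact set $\{\Gamma\succeq0:\tr\Gamma=1\}$. Its fibres $Z_\Gamma$ partition $\cA$ and have a closed graph.

We show that each nonempty fibre $Z_\Gamma$ is an affine copy of a section. The direction $\cS\Gamma$ is not parallel to $\cA$, since otherwise $B(x)\in\cA$ for $x\in Z_\Gamma$. So $\cB=\cA+\R\,\cS\Gamma$ has codimension $\binom{k+1}2-\nu-1=M$, and $K=\Sm_+(\ker\Gamma)\cap\cB$ is a section. Write the points of $\cB$ as $B=\pi(B)+t(B)\cS\Gamma$, with $\pi(B)\in\cA$. The maps $\pi$ and $t$ are affine. On $K$, the function $t$ never vanishes, because $\cA$ misses $\Sm^k_+$. It is positive at $B(x)$ for $x\in Z_\Gamma$, hence positive on all of $K$. By uniqueness in \eqref{eq:moreau}, $\pi$ is a bijection from $K$ onto $Z_\Gamma$ with inverse $x\mapsto B(x)$. It is therefore also a bijection between the affine hulls, and it carries $K\cap\cK^k_m$ onto $Z_\Gamma\cap\cZ$.

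Suppose that $\partial U$ misses $\cZ$. Apply Lemma~\ref{lem:cover} to the fibres, with $Z=\cA$ and $G=\cZ\cap U$. Condition (a) follows from \eqref{eq:pataki} and (b) from Lemma~\ref{lem:section}, both transported by $\pi$. By Lemma~\ref{lem:section} again, each boundary point $h$ of the resulting set $A$ has $\rank B(h)=m+1$ and is the only point of its fibre on $\partial U$. Thus $h\mapsto(\range B(h),\gamma(h))$ is a continuous injection of $\partial A$ into
\[
\mathcal M=\{(V,\Gamma):\dim V=m+1,\ \Gamma\in\Sm(V^\perp),\ \tr\Gamma=1\}.
\]
This is an affine bundle over a Grassmannian. It is a connected manifold of dimension
\[
(m+1)(p-1)+\binom p2-1=\nu-1 .
\]
If $p\ge3$, the fibres of $\mathcal M$ have positive dimension and $\mathcal M$ is not compact. If $p=2$, then $\nu=k$ and $\mathcal M=\R P^{\nu-1}$. Since $\nu\ge3$, both cases contradict Lemma~\ref{lem:top}.
\end{proof}

\subsection{A Gaussian tube inequality}

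\begin{proposition}[From slices to tubes]\label{prop:tube}
Let $\nu\ge1$, let $E$ be a closed subset of a Euclidean space $\mathbb H$, and let $\xi$ be standard Gaussian in $\mathbb H$. Suppose that, for each $a\in E$, each injective linear map $R:\R^\nu\to\mathbb H$ and each $\rho>0$, there is $z\in\R^\nu$ with $|z|=\rho$ and $a+Rz\in E$. Then
\[
\dist^2(a_0+\xi,E)\st\chi^2_{\nu-1}+\zeta_+^2\qquad\text{for every }a_0\in E .
\]
\end{proposition}

\begin{proof}
Fix a bounded continuous nondecreasing function $f$ and $\varepsilon>0$. For $a\in\mathbb H$ and self-adjoint $0\preceq V\preceq\Id$, put
\[
\phi(a,V)=\mathbb Ef\{\dist^2(a+V^{1/2}\xi,E)\},\qquad
\phi_\varepsilon(a,V)=\phi(a,V)-\varepsilon|a|^2-2\varepsilon\tr V .
\]
The continuous function $\phi_\varepsilon$ attains its maximum over $a\in E$ and $0\preceq V\preceq\Id$. Let $(a,V)$ be a maximiser.

\emph{Step 1: $\rank V\le\nu$.} As long as the covariance is positive definite on $\range V$ and zero on its complement, $\phi$ is the convolution, on $a+\range V$, of a bounded function with a nondegenerate Gaussian density. It is therefore smooth in these variables. For $v\in\range V$, the operator $V-t\,v\otimes v$ is admissible for small $t\ge0$. Maximality and the heat equation give
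\[
0\ge\frac{d}{dt}\phi_\varepsilon(a,V-t\,v\otimes v)\Big|_{t=0}
=-\tfrac12\partial_v^2\phi(a,V)+2\varepsilon|v|^2 .
\]
Hence $y\mapsto\phi_\varepsilon(a+y,V)$, defined on $\range V$, has Hessian at least $2\varepsilon\Id$ at zero. If $\rank V>\nu$, there is a $\nu$-dimensional subspace of $\range V$ orthogonal to its gradient at zero. On this subspace, zero is a strict local minimum. By hypothesis, the subspace contains arbitrarily small $y\ne0$ with $a+y\in E$. This contradicts maximality.

\emph{Step 2: $\phi(a,V)\le\mathbb Ef(\chi^2_{\nu-1}+\zeta_+^2)$.} If $\rank V<\nu$, the squared distance is at most $|V^{1/2}\xi|^2\st\chi^2_{\nu-1}$. If $\rank V=\nu$, represent $V^{1/2}\xi$ as $R\eta$, where $R$ is an injective contraction and $\eta$ is standard Gaussian in $\R^\nu$. Fix $c>0$ and condition on $|\eta|^2=b$. If $b\le c$, the squared distance is at most $c$. If $b>c$, choose $z$ with $|z|^2=b-c$ and $a+Rz\in E$. Then $\dist^2(a+R\eta,E)\le|\eta-z|^2$, and
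\[
|\eta-z|^2\le c\iff \eta^\top z/|z|\ge\sqrt{b-c}.
\]
By rotation invariance, this event has the same conditional probability as $\{|\eta|^2-(\eta_1)_+^2\le c\}$. So
\[
\dist^2(a+R\eta,E)\st|\eta|^2-(\eta_1)_+^2\overset d=\chi^2_{\nu-1}+\zeta_+^2 .
\]

The two steps give $\phi_\varepsilon(a_0,\Id)\le\mathbb Ef(\chi^2_{\nu-1}+\zeta_+^2)$. Let $\varepsilon\downarrow0$. Since $f$ is arbitrary, the stochastic order follows.
\end{proof}

\subsection{The exact least-favourable law}

\begin{theorem}[Least-favourable law]\label{thm:main}
Let $0\le m<k$. For every positive-definite $\cS$, every $\mu\in\cK^k_m$ and $X\sim\cN(\mu,\cS)$,
\begin{equation}\label{eq:upper}
\Delta_m(\cS;X)\st W_{k,m}.
\end{equation}
There are operators $\cS_L$ such that $\Delta_m(\cS_L;X_L)\Rightarrow W_{k,m}$ as $L\to\infty$, where $X_L\sim\cN(0,\cS_L)$. Consequently,
\[
\sup_{\cS}\ \sup_{\mu\in\cK^k_m}\Pr\{\Delta_m(\cS;X)>c\}=\Pr(W_{k,m}>c)\qquad\text{for every }c>0 .
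\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $v\neq0$ in $\ker\mu$ and set $e=\cS(vv^\top)/|\cS(vv^\top)|$. Then $\langle e,\cdot\rangle\ge0$ on $\Sm^k_+$ and $\langle e,\mu\rangle=0$. By \eqref{eq:moreau}, $\mu+te\in\cZ$ for all $t\le0$. Write $X=\mu+\zeta e+\xi$, where $\xi$ is standard Gaussian in $e^\perp$ and independent of $\zeta$.

If $m=0$, then $\dim e^\perp=\nu$, and Lemma~\ref{lem:zero} gives $\Delta_m\le|\xi|^2+\zeta_+^2$. If $m=k-1$, then $\cZ$ contains every matrix that is not positive definite, and hence the half-space $\langle e,\cdot\rangle\le0$. The lemma gives $\Delta_m\le\zeta_+^2$, and here $\nu=0$.

Let $1\le m\le k-2$. For $t<0$, the hyperplane $\mu+te+e^\perp$ misses $\Sm^k_+$. By Proposition~\ref{prop:slice}, applied to ellipsoids, the set
\[
E_t=\{y\in e^\perp:\mu+te+y\in\cZ\}
\]
satisfies the hypothesis of Proposition~\ref{prop:tube}. It contains zero. For $\varepsilon>0$ and $t=\min(\zeta,-\varepsilon)$, Lemma~\ref{lem:zero} gives
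\[
\Delta_m(\cS;X)\le(\zeta+\varepsilon)_+^2+\dist^2(\xi,E_t).
\]
Conditioning on $\zeta$ yields $\Delta_m(\cS;X)\st(\zeta+\varepsilon)_+^2+\chi^2_{\nu-1}+(\zeta'_+)^2$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:upper}.

\emph{Sharpness.} Again let $1\le m\le k-2$. Split matrices into a leading block of order $m+1$ and a trailing block of order $p-1$, and put $J=\diag(0,I_{p-1})$. Let $\mathcal U$ be the space of traceless matrices supported in the leading block. Let $\mathcal Y$ be the space of traceless matrices with zero leading block, so that $\dim\mathcal Y=\nu-1$. Give both the Frobenius norm. The map
\[
\Phi_L(u,w,y,\tau)=u+LwJ+L^2y+L^3\tau I_k
\]
is an isomorphism from $\mathcal U\times\R\times\mathcal Y\times\R$ onto $\Sm^k$. Let $\cS_L$ be the covariance of the image of a standard Gaussian vector. Then $\Phi_L$ is an isometry for the norm attached to $\cS_L$. Let $C_L$ and $D_L$ be the preimages of $\Sm^k_+$ and $\cK^k_m$.

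The trace of the leading block shows that $C_L\subseteq\{\tau\ge0\}$. Each point with $\tau>0$ belongs to $C_L$ for large $L$. So the squared distance to $C_L$ converges pointwise to $\tau_-^2$.

If $B=\Phi_L(u,w,y,\tau)\in\cK^k_m$, its leading block is semidefinite and singular, and its trailing block has nonnegative trace. Also, $\mathcal Y$ is Frobenius-orthogonal to $\mathcal U$, $J$ and $I_k$. Therefore
\begin{equation}\label{eq:bounds}
0\le L^3\tau\le\|u\|_F,\qquad Lw\ge-\|u\|_F,\qquad
L^2\|y\|_F\le\tr B\le k(\|u\|_F+L|w|).
\end{equation}
So all limit points of bounded sequences from $D_L$ lie in $D=\{w\ge0,\ y=0,\ \tau=0\}$.

Conversely, fix $u\in\mathcal U$ and $w\ge0$. Choose $\tau\ge0$ so that the leading block is semidefinite and singular, and write this block as $PP^\top$ with $P\in\R^{(m+1)\times m}$. Since $m\ge1$ and $p\ge2$, there is $P'\in\R^{(p-1)\times m}$ with $\|P'\|_F^2=(p-1)(L^3\tau+Lw)$. The completion
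\begin{equation}\label{eq:completion}
B=\begin{pmatrix}P\\P'\end{pmatrix}\begin{pmatrix}P\\P'\end{pmatrix}^{\!\top}\in\cK^k_m
\end{equation}
has coordinates $(u,w,y,\tau)$ for some $y$. By \eqref{eq:bounds}, these tend to $(u,w,0,0)$. Hence the distance to $D_L$ converges pointwise to the distance to $D$, and
\begin{equation}\label{eq:sharp}
\Delta_m\{\cS_L;\Phi_L(u,w,y,\tau)\}\longrightarrow\|y\|_F^2+w_-^2+\tau_+^2 .
\end{equation}
For standard Gaussian coordinates, the limit has the law of $W_{k,m}$.

If $m=k-1$, omit $w$ and $y$. Then $D=\{\tau=0\}$ and the limit is $\tau_+^2$. If $m=0<k-1$, omit $u$. Then $D_L=\{0\}$ and the limit is $\|y\|_F^2+w^2+\tau_+^2$. Both agree with \eqref{eq:W}.
\end{proof}

The two extreme cases were known. The case $m=0$ is the bound of \citet{Perlman} and \citet{KoddePalm}, and the inequality for $m=k-1$ is Proposition~3.12 of \citet{Concordet}.

\subsection{Uniform calibration on the untrimmed null}

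Inequality \eqref{eq:upper} places no bound on the size of $\mu$. It can therefore be applied in the full matrix space, without first assigning the parameter to a stratum.

\begin{assumption}[Regularity along null sequences]\label{ass:reg}
The set $\Theta'$ is a compact subset of the null. For every sequence $\theta_n\to\theta_0$ in $\Theta'$, under $\Pr_{\theta_n}$,
\[
\ell_n(\theta_n+n^{-1/2}h)-\ell_n(\theta_n)=h^\top Z_n-\tfrac12h^\top\mathcal I(\theta_0)h+o_{\Pr}(1)
\]
uniformly for $h$ in compact sets, where $\mathcal I(\theta_0)$ is positive definite and $Z_n\Rightarrow\cN\{0,\mathcal I(\theta_0)\}$. Both constrained maximisers are within $O_{\Pr}(n^{-1/2})$ of $\theta_n$.
\end{assumption}

\begin{corollary}[Uniform level]\label{cor:uniform}
Under Assumption~\ref{ass:reg}, for every $c>0$,
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta'}{\Pr}_\theta(\Lambda_n>c)\le\Pr(W_{q,r}>c).
\]
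For $\alpha<1/2$, the value $c_\alpha(q,r)$ is the smallest constant that gives asymptotic level $\alpha$ in all such models.
\end{corollary}

\begin{proof}
By compactness, it suffices to treat convergent sequences $\theta_n=(\psi_n,\Sigma_n)$. Put $\mu_n=\sqrt n\,\Sigma_n\in\cK^q_r$ and $\cS=\Ieff(\theta_0)^{-1}$. The local matrix parameter sets are exactly $\cK^q_r-\mu_n$ and $\Sm^q_+-\mu_n$. Both contain zero, so the maximisers of the quadratic approximation are also $O_{\Pr}(1)$. Profiling the nuisance direction gives
\[
\Lambda_n=\Delta_r(\cS;\mu_n+G_n)+o_{\Pr}(1),\qquad G_n\Rightarrow G\sim\cN(0,\cS).
\]
Since $\mu_n$ belongs to both cones,
\[
|\Delta_r(\cS;\mu_n+g)-\Delta_r(\cS;\mu_n+g')|\le2|g-g'|\,(|g|+|g'|).
\]
A Skorokhod representation thus allows us to replace $G_n$ by $G$. Now apply \eqref{eq:upper} and the continuity of the law of $W_{q,r}$ on $(0,\infty)$. Minimality follows from the location models with covariances $\cS_L$, at $\Sigma=0$.
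\end{proof}

\subsection{Failure of the top-stratum and stratified envelopes}

By Theorem~\ref{thm:main}, in any model, the limiting upper-$\alpha$ point at a fixed parameter of rank $s$ is at most $c_\alpha(q-s,r-s)$. In particular, $c_\alpha(p,0)$ bounds every top-stratum critical value. Combining the sharpness statement with \eqref{eq:strict} gives the following result.

\begin{corollary}[Failure of top-stratum calibration]\label{cor:top}
Let $1\le r\le q-2$ and $0<\alpha<1$. In the location model, for every $n$,
\[
\sup_{\cS}\ {\Pr}_{\Sigma=0}\{\Lambda_n>c_\alpha(p,0)\}=\Pr\{W_{q,r}>c_\alpha(p,0)\}>\alpha .
\]
For fixed $p\ge2$, this probability tends to one as $r\to\infty$. Hence top-stratum calibration controls all the limits \eqref{eq:limit} in every model if and only if $r=0$ or $q-r=1$.
\end{corollary}

Taking the largest critical value over all fixed null points does not restore uniform validity.

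\begin{proposition}[Failure of the stratified envelope]\label{prop:envelope}
Let $1\le r\le q-2$, $0<\alpha<1$ and $c=c_\alpha(q-1,r-1)$. There are a location model and $\mu\in\cK^q_r$ with the following properties. At every fixed null point, the limiting upper-$\alpha$ point of $\Lambda_n$ is at most $c$. Under $\Sigma_n=n^{-1/2}\mu$, the probability that $\Lambda_n>c$ is a constant larger than $\alpha$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:strict}, the first property holds at all points of positive rank, for any covariance. It remains to treat the origin and the transition.

Take $(k,m)=(q,r)$ and modify the sharpness construction. Let $\mathcal U$ now consist of the matrices supported in the leading block whose $(m+1,m+1)$ entry is zero. Put $J'=\diag(0,I_p)$ and
\[
\Phi_L(u,w,y,\tau)=u+LwJ+L^2y+L^3\tau J',\qquad \mu_L=L^2(I_k-J'),
\]
and define $\cS_L$ from $\Phi_L$ as before. Partition a matrix as $B=\bigl(\begin{smallmatrix}B_1&B_2\\B_2^\top&B_3\end{smallmatrix}\bigr)$, with $B_1\in\Sm^m$ and $B_3\in\Sm^p$. Let $u_1$ be the first block of $u$, and let $b$ be the first column of its off-diagonal block. Write $y=y_2+y_3$ for the off-diagonal and last blocks of $y$. The component $y_3$ has dimension $\binom{p+1}2-2$. If $B=\Phi_L(u,w,y,\tau)$ or $B=\mu_L+\Phi_L(u,w,y,\tau)$ is semidefinite, then $\tau\ge0$, $Lw\ge-L^3\tau$, and
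\begin{equation}\label{eq:bounds2}
L^2\|y_3\|_F\le\tr B_3=pL^3\tau+(p-1)Lw,\qquad L^4\|y_2\|_F^2\le2\tr B_1\tr B_3 .
\end{equation}

\emph{At the drift $\mu_L$.} For bounded coordinates, $B_1=L^2I_m+u_1$ is positive definite for large $L$, and
\[
B_3-B_2^\top B_1^{-1}B_2=L^3\tau I_p+O(L^2).
\]
So the alternative set converges to $\{\tau\ge0\}$. On the null set, the leading block is singular, which forces $L^3\tau=b^\top B_1^{-1}b=O(1)$. Then \eqref{eq:bounds2} gives $y_3=O(L^{-1})$ and $y_2=O(L^{-1/2})$. Conversely, for given $u$ and $w\ge0$, this value of $\tau$ and the completion \eqref{eq:completion} produce null points converging to $(u,w,0,0)$. The statistic therefore has the limit \eqref{eq:sharp}. Its probability of exceeding $c$ tends to $\Pr(W_{q,r}>c)$, which is larger than $\alpha$ by \eqref{eq:strict}.

\emph{At the origin.} Now $B_1=u_1$. By \eqref{eq:bounds2}, bounded sequences in the alternative set have all their limit points in $\{u_1\succeq0,\ y_2=0,\ \tau\ge0\}$. The same completion, used first for $u_1\succ0$, shows that every point of $\{u_1\succeq0,\ w\ge0,\ y=0,\ \tau=0\}$ is a limit of null points. The contributions of $u$ to the two squared distances cancel, so
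\[
\limsup_{L\to\infty}\Delta_m\{\cS_L;\Phi_L(u,w,y,\tau)\}\le\|y_3\|_F^2+w_-^2+\tau_+^2 .
\]
Replacing $w_-^2$ by $w^2$ would give the law of $W_{p,0}$. The upper limit of the probability of exceeding $c$ is thus strictly less than $\Pr(W_{p,0}>c)\le\alpha$. Any sufficiently large $L$ gives the required pair $(\cS_L,\mu_L)$.
\end{proof}

\section{Top-stratum dominance beyond isotropy}\label{sec:inv}

Consider the operators
\begin{equation}\label{eq:family}
\cS(H)=\Omega H\Omega+\beta\tr(\Omega H)\,\Omega,\qquad\Omega\succ0,\quad\beta>-1/k .
\end{equation}
Scalar matrices $\Omega$ give all orthogonally invariant covariances, and isotropy is the further special case $\beta=0$. The congruence $x\mapsto\Omega^{-1/2}x\Omega^{-1/2}$ preserves both cones and transforms \eqref{eq:family} into
\[
\cS_{k,\beta}(H)=H+\beta\tr(H)I_k .
\]
Compression to a subspace preserves the form \eqref{eq:family} and the value of $\beta$. The associated top-stratum law therefore depends only on $p$ and $\beta$.

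\subsection{Spectral representation}

For $z\in\R^j$ with $j\le k$, put $Q(z)=z^\top(I_j+\beta\one\one^\top)^{-1}z$. Let $t(z)$ be the zero of the strictly increasing function $t\mapsto t+\beta\sum_i(t-z_i)_+$, and set $\pi_i=\{z_i-t(z)\}_+$ and $\eta_i=\{t(z)-z_i\}_+$. Then
\[
z=\pi-(I_j+\beta\one\one^\top)\eta .
\]
This is Moreau's decomposition for the orthant in the metric $Q$. It also gives \eqref{eq:moreau} for $\diag(z)$ and $\cS_{j,\beta}$. Define $T(z)=Q(\pi)$. As a squared distance to the polar of the orthant, $T$ is convex and differentiable, with
\begin{equation}\label{eq:grad}
\tfrac12\nabla T(z)=\pi-\frac{\beta\,\one^\top\pi}{1+j\beta}\,\one .
\end{equation}

\begin{proposition}[Invariant spectral representation]\label{prop:spectral}
If $z=(\lambda_{m+1}(x),\dots,\lambda_k(x))$, then $\Delta_m(\cS_{k,\beta};x)=T(z)$.
\end{proposition}

\begin{proof}
By invariance, take $x=\diag(\lambda)$. The functions defining $t(\lambda)$ and $t(z)$ agree on $(-\infty,z_1]$. If $t(z)\ge z_1$, then $t(\lambda)\ge z_1$, so $x\in\cZ$ and both sides vanish.

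Otherwise $t(\lambda)=t(z)<z_1$, and the vectors $\eta$ for $\lambda$ and $z$ differ only by zeros. Hence
\[
\dist^2(x,\Sm^k_+)=\eta^\top\eta+\beta(\one^\top\eta)^2=Q(z)-T(z).
\]
The squared norm of $H$ is $\|H\|_F^2-\beta(\tr H)^2/(1+k\beta)$. For $B\in\cK^k_m$, the Hoffman--Wielandt inequality therefore gives
\[
|x-B|^2\ge Q\{\lambda-\lambda(B)\}\ge\min_{z'\in\R^m}Q(z',z)=Q(z).
\]
The minimum is attained at $z'=\sigma\one$, where $\sigma=\beta\one^\top z/(1+p\beta)$. The condition $t(z)<z_1$ is equivalent to $\sigma<z_1$. So $B=\diag(\lambda_1-\sigma,\dots,\lambda_m-\sigma,0,\dots,0)$ is feasible, and $\dist^2(x,\cK^k_m)=Q(z)$.
\end{proof}

\subsection{Coupling of eigenvalue gaps}

Let $G_k\sim\cN(0,\cS_{k,0})$. The following lemma is proved in Section~\ref{sec:S2}.

\begin{lemma}\label{lem:couple}
Let $1\le j<k$ and $\mu\in\cK^k_j$. The matrices $G_k$ and $G_{k-j}$ can be coupled so that the differences $\delta_i=\lambda_i(G_{k-j})-\lambda_{j+i}(\mu+G_k)$ satisfy $\delta_1\ge\dots\ge\delta_{k-j}\ge0$.
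\end{lemma}

\begin{theorem}[Dominance under orthogonal invariance]\label{thm:invariant}
Let $\beta>-1/k$, and let $Y_l\sim\cN(0,\cS_{l,\beta})$ for $l\le k$. If $1\le j\le m$ and $\mu\in\cK^k_j$, then
\[
\Delta_m(\cS_{k,\beta};\mu+Y_k)\st\Delta_{m-j}(\cS_{k-j,\beta};Y_{k-j}).
\]
In particular, suppose that the reduced covariances of a model have the form \eqref{eq:family} with a common $\beta$. Then the fixed-stratum laws increase stochastically with the rank, and the top-stratum law dominates every local null transition.
\end{theorem}

\begin{proof}
Let $z$ and $z'$ be the vectors of the $p$ smallest eigenvalues of $\mu+Y_k$ and $Y_{k-j}$. By Proposition~\ref{prop:spectral} and convexity of $T$, it suffices to find a coupling with $\nabla T(z)^\top(z'-z)\ge0$.

If $\beta\le0$, the gradient \eqref{eq:grad} is nonnegative. Take for $Y_{k-j}$ the compression of $Y_k$ to a $(k-j)$-dimensional subspace of $\ker\mu$. Interlacing gives $z'\ge z$, as in \citet{Concordet}.

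If $\beta>0$, write $Y_l=G_l+\sqrt\beta\,\zeta I_l$ for $l=k$ and $l=k-j$. Use the coupling of Lemma~\ref{lem:couple} and one independent variable $\zeta$ for both matrices. Then $z'-z$ has nonnegative, nonincreasing entries. Since $\pi$ also has such entries, for $i\le p$,
\[
\tfrac12\sum_{l\le i}\partial_lT(z)\ge\Bigl(\frac ip-\frac{i\beta}{1+p\beta}\Bigr)\one^\top\pi\ge0 .
\]
Summation by parts gives $\nabla T(z)^\top(z'-z)\ge0$.

The last assertions are the cases $j=1$, $\mu=0$ and $j=m$.
\end{proof}

\section{Applications and numerical values}\label{sec:app}

\subsection{A covariance component with unknown residual variance}

Let the observations be centred Gaussian vectors in $\R^{q+l}$, $l\ge1$, with covariance $\tau I_{q+l}+\diag(\Sigma,0)$ and $\tau>0$ unknown. The case $q=2$, $l=1$, $r=0$ is treated by \citet{Concordet}. The parameters $V=\tau I_q+\Sigma$ and $\tau$ are information-orthogonal, with inverse informations $H\mapsto2VHV$ and $2\tau^2/l$. Since $\Sigma=V-\tau I_q$,
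\[
\Ieff^{-1}(H)=2VHV+(2\tau^2/l)\tr(H)I_q .
\]
The compression to $\ker\Sigma$ is $2\tau^2\cS_{k,1/l}$ on every stratum. This is not isotropic when $k\ge2$, but Theorem~\ref{thm:invariant} applies. For all $q$, $r$ and $l$, the top-stratum critical value controls every fixed stratum and every local transition.

\subsection{General covariance nuisance parameters}

Richer nuisance structures produce every anisotropy. Consider centred Gaussian vectors in $\R^{2q}$ with covariance
\[
\diag\{I_q+\Sigma+\mathcal T(\psi),\ I_q+\psi\},
\]
where $\psi\in\Sm^q$ is near zero and $\mathcal T$ is a known linear map. The two blocks are independent, so $\Ieff^{-1}=2(\Id+\mathcal T\mathcal T^*)$ at $(\psi,\Sigma)=(0,0)$. Every positive-definite operator is a positive multiple of one of this form, and the central law does not depend on that multiple. The bound of Theorem~\ref{thm:main} is thus sharp within Gaussian covariance-component models.

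Table~\ref{tab:size} evaluates the formulas for $p=2$, where $\nu=r+2$. No top-stratum $5\%$ critical value exceeds $c_{0.05}(2,0)\approx7.045$.

\begin{table}[ht]
\centering
\caption{Corank two, nominal level $5\%$. Entries are rounded values computed from \eqref{eq:W}.}\label{tab:size}
\smallskip
\begin{tabular}{lccccc}
\toprule
$r$&1&2&3&5&10\\
\midrule
worst-case size at $c_{0.05}(2,0)$&0.076&0.139&0.221&0.424&0.851\\
sharp critical value $c_{0.05}(r+2,r)$&8.0&9.7&11.2&14.2&21.1\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

For $p\ge2$ and $r\ge1$, formulas \eqref{eq:nu} and \eqref{eq:W} give
\[
W_{q,r}\overset d=W_{p,0}+\chi^2_{r(p-1)-1}+\zeta_+^2 .
\]
Thus the singular strata add $r(p-1)-\frac12$ degrees of freedom, on average, to the worst top-stratum law. They add none in corank one, and none under the invariance of Section~\ref{sec:inv}.

The critical value $c_\alpha(q,r)$ requires no estimate of the true rank or of the information, and no simulation of nonconvex projections. It is sharp over the class of all regular models. Our extremal operators have diverging condition numbers, however, and in a given well-conditioned model the test may be quite conservative. We have not found the best bound for a prescribed condition number, nor characterised all operators for which the top stratum is least favourable.

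\bigskip
\begin{center}{\Large\bfseries Supplement}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{The topological obstruction}\label{sec:S1}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
We use \v Cech cohomology with coefficients in $\mathbb Z/2$. For a compact subset $F$ of a connected $n$-manifold $\mathcal M$, duality gives
\[
\check H^i(F)\cong H_{n-i}(\mathcal M,\mathcal M\setminus F)
\]
\citep[Section~VI.8]{Bredon}. Thus $\check H^i(F)=0$ for $i>n$, and $\check H^n(F)=0$ unless $F=\mathcal M$.

Let $A'$ be the closure of $S^d\setminus A$. The sets $A$ and $A'$ are proper compact subsets of $S^d$, with union $S^d$ and intersection $\partial A$. Hence $\check H^d(A)=\check H^d(A')=0$, and the Mayer--Vietoris map
\[
\delta:\check H^{d-1}(\partial A)\longrightarrow H^d(S^d)=\mathbb Z/2
\]
is onto. In particular, $\check H^{d-1}(\partial A)\ne0$. A continuous injection of the compact set $\partial A$ is an embedding. By the preceding paragraph, $\dim\mathcal M=d-1$ and the embedding is onto, so $\mathcal M$ is compact.

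Suppose that $\partial A\cong\R P^{d-1}$, and let $\omega$ be the nonzero class in $\check H^1(\partial A)$. Since $H^2(S^d)=0$, exactness shows that $\omega$ is the restriction of a class on $A$ or on $A'$. The same is then true of $\omega^{d-1}$, which generates $\check H^{d-1}(\partial A)$. Exactness gives $\delta=0$, a contradiction.
\end{proof}

\section{The eigenvalue coupling}\label{sec:S2}

We use Dyson's Brownian motion; see \citet[Section~4.3]{AGZ}, where related comparison arguments also appear. From distinct ordered initial values, the system
\begin{equation}\label{eq:dyson}
d\lambda_i=db_i+\frac12\sum_{l\ne i}\frac{dt}{\lambda_i-\lambda_l},\qquad 1\le i\le k,
\end{equation}
driven by independent standard Brownian motions, has a unique strong solution, and its particles never collide. At time one it has the law of the spectrum of $\diag\{\lambda(0)\}+G_k$.

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
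Start \eqref{eq:dyson} from distinct values within $\varepsilon$ of the eigenvalues of $\mu$. Put $d=k-j$ and $x_i=\lambda_{j+i}$ for $i\le d$. Let $y$ solve the $d$-particle system driven by $b_{j+1},\dots,b_k$, with $y(0)=x(0)$. Then $\delta=y-x$ is continuously differentiable, $\delta(0)=0$, and
\[
\dot\delta_i=\sum_{l\ne i}c_{il}(\delta_l-\delta_i)+h_i,\qquad
c_{il}=\frac1{2(x_i-x_l)(y_i-y_l)}>0,\qquad
h_i=\frac12\sum_{l\le j}\frac1{\lambda_l-x_i}.
\]
Here $h_1>\dots>h_d>0$. So $\delta_1>\dots>\delta_d>0$ for small positive times.

Suppose that there is a first positive time at which one of these inequalities becomes an equality. The corresponding difference then has a nonpositive derivative. If $\delta_d=0$, however, then $\dot\delta_d\ge h_d>0$. If $\delta_i=\delta_{i+1}$, then
\[
\dot\delta_i-\dot\delta_{i+1}=\sum_{l\ne i,i+1}(c_{il}-c_{i+1,l})(\delta_l-\delta_i)+h_i-h_{i+1}>0,
\]
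because both factors in the sum are nonnegative for $l<i$ and both are nonpositive for $l>i+1$. Either case is a contradiction, so the inequalities hold at time one.

As $\varepsilon\downarrow0$, we have $y(0)\to0$, since the $d$ smallest eigenvalues of $\mu$ vanish. The laws of $\lambda(1)$ and $y(1)$ converge to those of the spectra of $\mu+G_k$ and $G_d$. Their joint laws are tight, and the weak inequalities define a closed set. Any weak limit point couples the two spectra as required. Drawing each matrix from its conditional law given its spectrum completes the coupling.
\end{proof}

\end{document}
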